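# A Mass-Preserving Kernel Functional Estimator with Generalized Bandwidth

Claude

*Autonomous unpublished manuscript*

## – Necessary and Sufficient Conditions for Strong Consistency –

**Abstract**

We estimate the derivative of a measure on $\mathbb R^d$ with respect to a reference measure from i.i.d. data. The mass of each observation is spread over its Euclidean neighborhood by a deterministic mixture of $k$-nearest neighbor rules. The model contains densities, censored hazard rates with covariates, and the weights of nearest neighbor matching. No smoothness is assumed, and the absolute error is integrated against the empirical reference measure.

We determine all strongly consistent mixtures for four classes of reference measures. For rectifiable measures the classical conditions $k\to\infty$ and $k/n\to0$ are decisive. For all measures on the line, the mixture must in addition give uniformly vanishing weight to the ranges $[k,2k]$. For $d\ge2$ and measures whose continuous part has positive lower local dimension, the critical ranges are of the order $[k,k\log(n/k)]$. For the class of all measures in dimension $d\ge2$, no mixture is consistent. A fine rounding of the data restores universal consistency for suitable mixtures.

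*AMS subject classifications.* 62G05, 62G20, 62N01.

*Keywords.* Functional estimation, Universal consistency, Nearest neighbor bandwidth, Matching, Hazard rate, Random censorship, Singular distribution.

## 1 Introduction

The kernel method of Rosenblatt (1956) and Parzen (1962) can be read in two ways. Either the data are averaged in a window around the point of estimation, or the mass of each observation is spread over a window around that observation. The two readings differ once bandwidths are taken from nearest neighbor distances, as in Breiman et al. (1977). The second one preserves the total mass, and Devroye (1985) proved its $L_1$ consistency for Lebesgue densities. Schäfer (1986) and Gefeller and Dette (1992) treated nearest neighbor bandwidths under censoring. Weißbach (2004) described both the fixed and the nearest neighbor bandwidth as the width of a window with prescribed mass under a "smoothing process". He sought one consistency theorem for every combination of functional, censoring and bandwidth. He obtained it on the line, for limits with positive Lipschitz-continuous derivatives.

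For the first reading a theorem without such assumptions has long been known. Stone (1977) showed that nearest neighbor averages are consistent for every design distribution on $\mathbb R^d$ if $k\to\infty$ and $k/n\to0$. The second reading, however, is the one imposed by matching, where every treated unit passes its weight to its nearest controls (Abadie and Imbens (2006)). Lin, Ding and Han (2023) proved that the weight received by a control estimates a density ratio, and derived double robustness and efficiency of bias-corrected matching from this fact. They assume Lebesgue densities. Lin and Han (2022) gave sufficient conditions for rank-weighted matching when the density is bounded above and below. Singular designs are covered for kernel averages (see Schafgans and Zinde-Walsh (2026)), but we know of no counterpart to Stone's theorem for the mass-preserving estimator.

We settle this question for deterministic nonincreasing weights. The classical conditions suffice for discrete, absolutely continuous and manifold-supported designs and their mixtures. Beyond these they fail: there is one distribution on the line for which every sequence $k\to\infty$, $k/n\to0$ is inconsistent. Mixing over many orders of magnitude of $k$ repairs this, and we find exactly how much mixing is needed. In dimension two and higher, no amount of mixing covers all distributions unless the data are rounded. An application is a hazard rate estimator that is strongly consistent for every covariate distribution and every conditionally independent right-censoring distribution.

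## 2 Model and notation

Let $(\xi_i,\tilde\xi_i)$, $i\ge1$, be i.i.d. pairs of random Borel measures on $\mathbb R^d$ with $E\xi_1(\mathbb R^d)<\infty$ and $\tilde\xi_1(\mathbb R^d)\le1$. The two members of a pair may be dependent. Put
$$\Psi_n:=\frac1n\sum_{i=1}^n\xi_i,\qquad \tilde\Psi_n:=\frac1n\sum_{i=1}^n\tilde\xi_i,\qquad \Psi:=E\xi_1,\qquad \mu:=E\tilde\xi_1 .$$
We assume $\mu\neq0$ and $\Psi\ll\mu$, and estimate $\psi:=d\Psi/d\mu$. Following Weißbach (2004), we call $\tilde\Psi_n$ the smoothing process. Table I lists the main examples, with $\delta_x$ the unit mass at $x$.

*Table I: Observations and estimated functionals*

| Functional $\psi$ | $\xi$ | $\tilde\xi$ |
|---|---|---|
| Density of $X$ with respect to a known $\mu$ | $\delta_X$ | $\mu$ |
| Regression of an integrable $Y\ge0$ on $X$ | $Y\delta_X$ | $\delta_X$ |
| Odds of a binary treatment $D$ given $X$ (*matching model*) | $D\delta_X$ | $(1-D)\delta_X$ |
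| Hazard rate on $[0,1]$ of $T$ given $Z$ | $I_{\{T\le T^*\wedge1\}}\,\delta_{(T,Z)}$ | $I_{\{0\le s\le T\wedge T^*\wedge1\}}\,ds\otimes\delta_Z$ |

In the last row $T$ has a conditional density, and the censoring time $T^*$ is independent of $T$ given the covariate $Z$.

Write $B(t,r)$ for the closed Euclidean ball. The generalized bandwidth with parameter $p>0$ is
$$R_{n,p}(t):=\inf\{r\ge0:\ \tilde\Psi_n(B(t,r))\ge p\},\qquad \inf\emptyset:=\infty. \tag{1}$$
The *window* $a_{n,p}(t,x)$ equals $1$ for $|x-t|<R_{n,p}(t)$ and $0$ for $|x-t|>R_{n,p}(t)$. On the sphere it takes the largest value in $[0,1]$ for which
$$\int a_{n,p}(t,x)\,\tilde\Psi_n(dx)=\min\{p,\tilde\Psi_n(\mathbb R^d)\}. \tag{2}$$
Ties therefore share their weight equally. For deterministic probability measures $\pi_n$ on $[1/n,1]$ the estimator is
$$\psi_n(x):=\iint\frac{a_{n,p}(t,x)}{p}\,\Psi_n(dt)\,\pi_n(dp). \tag{3}$$
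A mixing measure $\pi$ corresponds to the nonincreasing kernel $w(u):=\int_{[u,1]}p^{-1}\pi(dp)$ on the scale of mass. Three choices are of interest.

- In the matching model, $\pi_n=\delta_{k/n}$ gives the number of times a control is matched, divided by $k$. Up to the ratio of the group sizes, this is the estimator of Lin, Ding and Han (2023).
- Rank weights $w_1\ge\dots\ge w_n\ge w_{n+1}=0$ with sum $1$ correspond to $\pi_n\{k/n\}=k(w_k-w_{k+1})$.
- The *log-uniform* measure on an interval has density proportional to $1/p$. Such equal weighting of scales also underlies the Hilbert kernel of Devroye, Györfi and Krzyżak (1998).

We measure the error by
$$L_n:=\int|\psi_n-\psi|\,d\tilde\Psi_n .$$
For a density this is the usual $L_1$ error. In matching it is the error of the weights actually used, and for hazard rates it is the error weighted by time at risk.

**Remark 1.** We divide by the mass of a window, whereas Weißbach (2004) divides by its length. This is what allows a singular reference measure. If the smoothing process is Lebesgue measure on $[0,1]$, both constructions give the Parzen estimator away from the boundary. By (2), we have $\int\psi_n\,d\tilde\Psi_n=\Psi_n(\mathbb R^d)$ whenever $\pi_n$ is carried by $p\le\tilde\Psi_n(\mathbb R^d)$.

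## 3 Strong consistency

We distinguish three classes $\mathcal R_d\subset\mathcal P_d\subset\mathcal M_d$ of reference measures.

- $\mathcal M_d$ contains all nonzero measures on $\mathbb R^d$ of mass at most $1$.
- $\mathcal P_d$ contains those $\mu$ for which $\mu$-almost every $x$ is an atom or satisfies $\liminf_{r\to0}\log\mu(B(x,r))/\log r>0$.
- $\mathcal R_d$ contains the rectifiable measures $\mu_0+\dots+\mu_d$. Here $\mu_m$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ on a countable union of $m$-dimensional $C^1$ submanifolds.

With $\ell(p):=2+\log(1/p)$, consider the following conditions as $n\to\infty$:
$$\begin{aligned}
&\text{(C0)}&&\pi_n([\varepsilon,1])\to0\quad\text{for all }\varepsilon>0,\\
&\text{(C1)}&&\pi_n([1/n,K/n])\to0\quad\text{for all }K\ge1,\\
&\text{(C2)}&&\textstyle\sup_{0<p\le1}\pi_n([p,2p])\to0,\\
&\text{(C3)}&&\textstyle\sup_{0<p\le1}\pi_n([p,p\,\ell(p)])\to0.
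\end{aligned}$$
Condition (C3) implies (C2), which implies (C1). For $\pi_n=\delta_{k/n}$, (C0) and (C1) say that $k/n\to0$ and $k\to\infty$, while (C2) always fails.

Call $(\pi_n)$ *consistent on a class* if $L_n\to0$ almost surely in every model of Section 2 with $\mu$ in that class.

**Theorem 3.1**

*(a) For $d\ge1$, $(\pi_n)$ is consistent on $\mathcal R_d$ if and only if (C0) and (C1) hold.*

*(b) It is consistent on $\mathcal M_1$ if and only if (C0) and (C2) hold. The same is true for $\mathcal P_1$.*

*(c) For $d\ge2$, it is consistent on $\mathcal P_d$ if and only if (C0) and (C3) hold.*

*(d) For $d\ge2$, no sequence $(\pi_n)$ is consistent on $\mathcal M_d$.*

*Whenever consistency on one of these classes fails, there is a matching model, with bounded $\psi$ and compactly supported $\mu$ in that class, in which $L_n$ does not tend to zero in probability.*

The obstruction in (d) sits at extremely small distances and can be removed. Let $Q_nx:=h_n\lfloor x/h_n\rfloor$ coordinatewise, with $0<h_n\le1$. Let $\psi_n^\circ(x)$ be the value at $Q_nx$ of (3), computed from the images of $\Psi_n$ and $\tilde\Psi_n$ under $Q_n$.

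**Theorem 3.2** *Assume (C0), $h_n\to0$ and $\sup_p\pi_n([p,p\,\ell(h_n)])\to0$. Then $\int|\psi_n^\circ-\psi|\,d\tilde\Psi_n\to0$ almost surely in every model of Section 2, in every dimension.*

The choice $h_n=1/n$ with $\pi_n$ log-uniform on $[1/n,1]$ qualifies and needs no tuning.

Let $r_p$ and $a_p$ be defined as in (1) and (2), with $\mu$ in place of $\tilde\Psi_n$. Put
$$H_p(x):=\frac1p\int a_p(t,x)\,\mu(dt),\qquad H_\pi:=\int H_p\,\pi(dp).$$
Then $H_\pi-1$ is the bias, under deterministic windows, when $\psi\equiv1$. For a sample, $H_p$ is the normalized in-degree in the nearest neighbor graph, whose irregularity is known as hubness (Radovanović et al. (2010)). The population version is used by Györfi et al. (2026) in regression. On the line its worst case is governed by
$$V(\pi):=\int_0^1u\,w(u)^2du=\frac12\iint\frac{\min(p,q)}{\max(p,q)}\,\pi(dp)\pi(dq).$$

**Theorem 3.3** *Let $d=1$. There is an absolute constant $c>0$ such that, for all $n$ and all probability measures $\pi$ on $[1/n,1/4]$,*
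$$c\,V(\pi)\le\sup_{1/2\le\mu(\mathbb R)\le1}\int(H_\pi-1)^2d\mu\le12\,V(\pi).$$

The proofs begin with the decomposition of Schäfer (1986) and Weißbach (2004) into stochastic bandwidth, convoluted process and bias. The first two terms vanish under (C0) and (C1) for every $\mu$, so the question is whether $H_{\pi_n}\to1$. The main step shows that the functions $H_p-1$ add up like orthogonal functions when their *radii* are well separated. Conditions on $\pi_n$ only separate *masses*, and the passage from masses to radii costs the logarithm in (C3). A planar construction shows that this cost cannot be avoided. All details are in the Appendix.

**Remark 2.** An example shows why a single $k$ fails. Give mass $1/3$ to $[0,1]$ and $1/6$ to $[3,4]$. Replace each interval by three children of $1/100$ of its length, each carrying a third of its mass. Two children sit at the ends. The middle one is centered at $1/3$ or $2/3$ of the parent, according to a sign attached to the parent. Iteration defines a measure $\mu\in\mathcal P_1$.

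Seen from a point of a child, that child comes first, then its siblings one after the other, then everything else. The masses $m$ of the children run through $1/9,1/18,1/27,1/54,\dots$, so the intervals $I_m:=[5m/4,5m/2]$ cover $(0,1/4]$.

Let $p\le1/6$ and $p\in I_m$. If $p\le2m$, the end child farther from the middle one is reached only by its own windows, and $H_p=m/p\le4/5$ on it. If $p\ge2m$, the middle child is covered from all three children, and $H_p=3m/p\ge6/5$ on it. Either way $\int|H_p-1|\,d\mu\ge1/90$.

Now let $X$ have law $2\mu$ and let $D$ be an independent fair coin, so that $\psi\equiv1$. We call this the *randomized model* for $\mu$. By Proposition A.2, $\liminf L_n\ge1/90$ almost surely for every sequence $k\to\infty$ with $k/n\to0$.

This costs efficiency. For independent outcomes $Y_i$ of variance $\sigma^2$, the imputed total $n^{-1}\sum_i(1-D_i)\psi_n(X_i)Y_i$ has conditional variance $\sigma^2n^{-1}\int\psi_n^2\,d\tilde\Psi_n$. The integral is at least $1/2+L_n^2-o(1)$, whereas the true weights give $1/2+o(1)$.

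**Remark 3.** In the survival model of Table I, each observed failure is spread over windows containing $np$ units of time at risk. Here $\mu(B(x,r))\le2r$, so $\mu\in\mathcal P_d$ automatically. Under (C0) and (C3) the conditional hazard rate is therefore estimated strongly consistently in the loss $L_n$. No continuity or positivity is needed, and the distributions of covariates and censoring times are arbitrary.

**Remark 4.** Let $\pi_n$ be log-uniform on $[k/n,Mk/n]$ with $Mk/n\to0$. Then (C2) means $M\to\infty$, and (C3) means $\log M/\log\log(n/k)\to\infty$. For rank weights, $V(\pi)=\sum_k(k-\frac12)w_k^2$. By the Cauchy–Schwarz inequality, the smallest worst-case squared bias in Theorem 3.3 has order $1/\log n$. It is attained by $w_k\propto1/k$, $k\le n/4$.

## A Appendix

Norms $\|\cdot\|_s$ and inner products of functions on $\mathbb R^d$ refer to $\mu$. The value of a constant $C$ may change from line to line. For $p<\mu(\mathbb R^d)$ the function $r_p$ is finite and 1-Lipschitz, the open ball of radius $r_p(t)$ about $t$ has mass at most $p$, and $\langle H_p-1,1\rangle=0$.

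Partition $\mathbb R^d\setminus\{0\}$ into $\gamma-1$ Borel cones, in each of which any two unit vectors are at distance at most $1/2$. For $d=1$ take $\gamma=3$. The triangle inequality gives
$$|u-v|\le|u|-|v|/2\qquad\text{for }u,v\text{ in the same cone with }|v|\le|u|. \tag{4}$$
The first lemma is Stone's (1977) cone argument; see also Györfi et al. (2026, Lemma 3).

**Lemma A.1** *For all $x$ and $p$, $\mu\{t\ne x:|t-x|\le r_p(t)\}\le(\gamma-1)p$. Consequently $H_p\le\gamma$.*

*Proof.* Let $F$ be the part of this set in one cone with vertex $x$. For $t\in F$, (4) puts $F\cap B(x,|t-x|)$ inside the open ball of radius $r_p(t)$ about $t$. These sets exhaust $F$, so $\mu(F)\le p$. Finally, $a_p(x,x)\mu\{x\}\le p$. ∎

### A.1 Convergence of the stochastic bandwidth and the convoluted process

**Proposition A.2** *Assume (C0) and (C1). If $\|H_{\pi_n}-1\|_1\to0$, then $L_n\to0$ almost surely. In the randomized model for any $\mu$ of mass $1/2$, $L_n-\|H_{\pi_n}-1\|_1\to0$ almost surely.*

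Both stochastic terms are handled by one moment bound.

**Lemma A.3** *Let $(\eta_i,\zeta_i)$, $i\le n$, be i.i.d. pairs of random measures of mass at most $M$, with averages $\bar\eta,\bar\zeta$. Let $1/n\le p\le1$ and let $\kappa$ be deterministic with $0\le\kappa\le1/p$. Assume*
$$E\int\kappa(s,u)\,\zeta_1(du)\le M\ \text{ for all }s,\qquad E\int\kappa(s,u)\,\eta_1(ds)\le M\ \text{ for all }u.$$
*Put $Z(s):=\int\kappa(s,u)(\bar\zeta-E\zeta_1)(du)$ and $W:=\int|Z|\,d\bar\eta$. Then $EW\le C(np)^{-1/2}$ and $E(W-EW)^4\le Cn^{-2}$, where $C$ depends only on $M$.*

*Proof.* Let $Z^{(i)}$ and $\bar\eta^{(i)}$ omit the $i$-th summand, and let $W^{(i)}:=\int|Z^{(i)}|\,d\bar\eta^{(i)}$. We have $|Z-Z^{(i)}|\le2M/(np)$ and $EZ^{(i)}(s)^2\le M^2/(np)$. Since $EW=E\int|Z|\,d\eta_1$ and $Z^{(1)}$ is independent of $\eta_1$, the first bound follows. Moreover,
$$n|W-W^{(i)}|\le C+\int|Z^{(i)}|\,d\eta_i+\int\Big(\int\kappa(s,u)\,\bar\eta^{(i)}(ds)\Big)\zeta_i(du).$$
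Up to a bounded centering and an absolute value, both integrands are sums of independent variables in $[0,M]$ with total mean at most $M$. They therefore have bounded fourth moments, and they are independent of $(\eta_i,\zeta_i)$. Hence $E(W-W^{(i)})^4\le Cn^{-4}$.

As $W^{(i)}$ does not involve the $i$-th pair, the same bound holds for the $i$-th difference $d_i$ of the Doob martingale of $W$. Burkholder's (1973) inequality $E(\sum d_i)^4\le CE(\sum d_i^2)^2$ gives the second claim. ∎

*Proof of Proposition A.2.* By (2), the linear map $\Psi_n\mapsto\psi_n$ is a contraction from total variation to $L_1(\tilde\Psi_n)$. Replace $\xi_i$ by $\xi_i':=I_{\{\xi_i(\mathbb R^d)\le M\}}I_{\{\psi\le M\}}\xi_i$, and $\psi$ by the corresponding derivative. By the strong law of large numbers this changes $L_n$ asymptotically by at most $2E(\xi_1-\xi_1')(\mathbb R^d)$, which tends to zero as $M\to\infty$.

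We may thus assume $\xi_i(\mathbb R^d)\le M$ and $\psi\le M$. In the randomized model this holds already. By (C0) we may also condition $\pi_n$ on $p<\mu(\mathbb R^d)$.

Let $\breve\psi_n$ be (3) with $a_p$ in place of $a_{n,p}$, and let $\bar\psi_n:=E\breve\psi_n$. Two windows with the same center are pointwise ordered. By (2),
$$\int|a_{n,p}(t,x)-a_p(t,x)|\,\tilde\Psi_n(dx)\le\Big|\int a_p(t,x)(\tilde\Psi_n-\mu)(dx)\Big|.$$
It follows that
$$\int|\psi_n-\breve\psi_n|\,d\tilde\Psi_n\le\iint\Big|\int\frac{a_p(t,x)}p(\tilde\Psi_n-\mu)(dx)\Big|\,\Psi_n(dt)\,\pi_n(dp).$$
Also
$$\int|\breve\psi_n-\bar\psi_n|\,d\tilde\Psi_n\le\iint\Big|\int\frac{a_p(t,x)}p(\Psi_n-\Psi)(dt)\Big|\,\tilde\Psi_n(dx)\,\pi_n(dp).$$
By Lemma A.1, both right sides are $\pi_n$-mixtures of variables covered by Lemma A.3. Their means are at most $C\int(np)^{-1/2}\pi_n(dp)$, which tends to zero by (C1). Their fourth central moments are $O(n^{-2})$ by Jensen's inequality. Both therefore tend to zero almost surely.

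The function $|\bar\psi_n-\psi|$ is deterministic and at most $\gamma M$. Hoeffding's inequality and the Borel–Cantelli lemma now give
$$L_n-\|\bar\psi_n-\psi\|_1\to0\quad\text{almost surely}.$$
For $\psi\equiv1$ we have $\bar\psi_n=H_{\pi_n}$, which proves the second claim. In general, the map $\psi\mapsto\bar\psi_n$ contracts $L_1(\mu)$. For bounded Lipschitz $g$ this yields
$$\|\bar\psi_n-\psi\|_1\le2\|\psi-g\|_1+\sup|g|\,\|H_{\pi_n}-1\|_1+C_g\iint\min\{1,r_p\}\,d\mu\,\pi_n(dp). \tag{5}$$
The last term vanishes by (C0), because $r_p\to0$ on the support of $\mu$ as $p\to0$. Such $g$ are dense in $L_1(\mu)$, and the first claim follows. ∎

### A.2 Almost orthogonality of separated bandwidths

**Proposition A.4** *Let $\mu\in\mathcal M_d$, $0<p_1<\mu(\mathbb R^d)$ and $\varepsilon:=N^{-4}$. Suppose that for $1\le i<N$*
$$0<p_{i+1}\le p_i/2,\qquad \mu\{r_{p_{i+1}}>\varepsilon\,r_{p_i}\}\le\varepsilon. \tag{6}$$
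*Then $\|\sum_{i=1}^N(H_{p_i}-1)\|_2\le C\sqrt N$, where $C$ depends only on $d$.*

*Proof.* Write $r_i,a_i,H_i$ for the objects belonging to $p_i$. Let $N\ge2$ and $m:=\lceil N/2\rceil$. We compare
$$S:=\sum_{i<m}(H_i-1)\qquad\text{and}\qquad S':=\sum_{j>m}(H_j-1)$$
by smoothing the coarse windows at the resolution $\sigma:=r_m/4$. For $i<m$ set
$$b_i(t,x):=\min\Big\{1,\frac{(r_i(t)-|x-t|)^+}{\sigma(x)}\Big\}\quad\text{if }\sigma(x)>0,$$
and $b_i(t,x):=a_i(t,x)$ if $\sigma(x)=0$. Then $0\le b_i\le a_i$. Define
$$G(x):=\sum_{i<m}\frac1{p_i}\int b_i(t,x)\,\mu(dt),\qquad U:=\sum_{i<m}H_i-G .$$
Both functions take values in $[0,\gamma N]$.

*Step 1: the smooth part.* For $j>m$,
$$\langle G,H_j-1\rangle=\iint\frac{a_j(x,y)}{p_j}\big(G(y)-G(x)\big)\,\mu(dy)\,\mu(dx).$$
By (6), outside a set of $x$ of mass $\varepsilon$, only points with $|y-x|\le4\varepsilon\sigma(x)$ contribute. If $\sigma(x)=0$, then $y=x$. Otherwise $|\sigma(y)-\sigma(x)|\le\varepsilon\sigma(x)$, and hence $|b_i(t,y)-b_i(t,x)|\le5\varepsilon$. This difference vanishes unless $a_i(t,x)=1$ or $a_i(t,y)=1$. Lemma A.1 gives $|G(y)-G(x)|\le10\gamma N\varepsilon$. Summing over $j$,
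$$|\langle G,S'\rangle|\le11\gamma N^2\varepsilon\le C. \tag{7}$$

*Step 2: the boundary part.* We show that
$$\|U\|_2\le\|U\|_3\le CN^{1/3}. \tag{8}$$
A pair $(i,t)$ contributes to $U(x)$ only if $0\le r_i(t)-|x-t|<\sigma(x)$, and then with weight at most $a_i(t,x)/p_i$. We sort the centers $t$ into three groups.

Centers with $|t-x|<r_m(x)$ have mass at most $p_m$. They contribute at most $\sum_{i<m}p_m/p_i\le1$.

Centers in $F:=\bigcup_i\{r_{i+1}>\varepsilon r_i\}$ contribute a function bounded by $\gamma N$, with integral at most $N\mu(F)\le N^2\varepsilon$. Its third power has integral at most $\gamma^2$.

The remaining pairs satisfy $t\notin F$ and
$$0\le r_i(t)-|x-t|<\sigma(x)\le|x-t|/4. \tag{9}$$
Let $U_\Gamma(x)$ be the contribution of those with $t-x$ in a fixed cone $\Gamma$. Take two such pairs $(i,t)$ and $(i',t')$ with $|t'-x|\le|t-x|$, and put $\Delta:=r_i(t)-|t'-t|$. From (4) and (9),
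$$\tfrac12|t'-x|\le\Delta\le\tfrac54|t'-x|,\qquad |t'-x|\le r_{i'}(t')\le\tfrac54|t'-x|.$$
Therefore
$$t'\notin F,\qquad \Delta>0,\qquad \tfrac45\Delta\le r_{i'}(t')\le\tfrac52\Delta. \tag{10}$$
Write $(i,t)\to(i',t')$ when (10) holds. This relation does not involve $x$.

Given $(i,t)$, the relation confines $t'$ to an open ball of mass at most $p_i$. Moreover $t'$ determines $i'$, because outside $F$ each radius is at most $1/16$ of its predecessor. Thus
$$\sum_{i'}\mu\{t':(i,t)\to(i',t')\}\le p_i. \tag{11}$$
Expand $U_\Gamma(x)^3$ and order the three centers by their distance from $x$. This gives
$$\int U_\Gamma^3\,d\mu\le6\sum_{i_1,i_2,i_3}\int\frac{I_{\{(i_1,t_1)\to(i_2,t_2)\to(i_3,t_3)\}}\;a_{i_3}(t_3,x)}{p_{i_1}p_{i_2}p_{i_3}}\,\mu(dx)\mu(dt_3)\mu(dt_2)\mu(dt_1).$$
Integration over $x$ cancels $p_{i_3}$. Two applications of (11) cancel $p_{i_2}$ and $p_{i_1}$. What remains is at most $6N$. Summation over the cones proves (8).

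*Step 3: recursion.* Since $\langle1,S'\rangle=0$, (7) and (8) give
$$|\langle S,S'\rangle|\le C+CN^{1/3}\|S'\|_2 .$$
Let $s_k\le\gamma2^k$ be the supremum of the norm in the proposition over all $\mu$ and all admissible families of length at most $2^k$. Blocks of consecutive indices inherit (6). For $N\le2^{k+1}$ we therefore have
$$\|S+S'\|_2^2\le2s_k^2+C2^{k/3}s_k+C.$$
Adding the bounded term $H_m-1$ gives $s_{k+1}\le\sqrt2\,s_k+C2^{k/3}$. Hence $2^{-k/2}s_k\le s_0+C\sum_{j\ge0}2^{-j/6}$ for all $k$. ∎

The next lemma converts separation of masses into separation of radii.

**Lemma A.5** *For $\mu\in\mathcal M_d$, $0<q<p<\mu(\mathbb R^d)$ and $\varepsilon,h\in(0,1]$,*
$$\mu\{r_q>\varepsilon r_p,\ h\le r_p\le1\}\le C\varepsilon^{-d}\,\ell(h)\,q/p,$$
*where $C$ depends only on $d$.*

*Proof.* Let $F_\rho:=\{r_q>\varepsilon r_p,\ \rho\le r_p<2\rho\}$. Each $t\in F_\rho$ has $\mu(B(t,\varepsilon\rho))<q$. A ball of radius $2\rho$ is covered by $C\varepsilon^{-d}$ sets of diameter $\varepsilon\rho$. Hence $\mu(F_\rho\cap B(x,2\rho))\le C\varepsilon^{-d}q$ for all $x$, and
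$$p\,\mu(F_\rho)\le\int_{F_\rho}\mu(B(t,2\rho))\,\mu(dt)=\int\mu(F_\rho\cap B(x,2\rho))\,\mu(dx)\le C\varepsilon^{-d}q .$$
Now sum over $\rho=2^jh\le1$, $j\ge0$. ∎

### A.3 Convergence of the bias

By Proposition A.2, sufficiency in Theorem 3.1 follows from $\|H_{\pi_n}-1\|_1\to0$. By (C0) we may condition $\pi_n$ on $p\le p_0$ for any fixed $0<p_0<\mu(\mathbb R^d)$.

*Part (a).* Let $\mu\in\mathcal R_d$. For $\mu$-almost every $x$ there are an integer $m$, an $m$-dimensional subspace $P$ and $\theta>0$ such that $r^{-m}\mu(x+r\,\cdot)\to\theta\mathcal H^m|_P$ vaguely as $r\to0$. This combines the existence of approximate tangent spaces with the Besicovitch differentiation theorem for the mutually singular parts $\mu_m$ (Ambrosio et al. (2000, Theorems 2.83 and 2.22)).

If $x$ is an atom, then $H_p(x)\ge1$ for $p\le\mu\{x\}$. Otherwise $m\ge1$. Define $r$ by $p=\theta\omega_mr^m$, with $\omega_m$ the volume of the unit ball of $\mathbb R^m$, and fix $0<\tau<1$. Vague convergence and compactness show that, for small $p$, we have $\mu(B(t,\tau r))<p$ for all $t\in B(x,\tau r)$. For these $t$ we get $a_p(t,x)=1$, whence $\liminf_{p\to0}H_p(x)\ge\tau^m$.

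Thus $\liminf H_p\ge1$ almost everywhere, and $\|H_p-1\|_1=2\|(1-H_p)^+\|_1\to0$. Condition (C0) finishes the argument.

*Part (b) and the upper bound in Theorem 3.3.* Let $d=1$ and $q\le p<\mu(\mathbb R)$. Then
$$\langle H_p-1,H_q-1\rangle=\frac1p\iiint\frac{a_q(x,y)}q\big(a_p(t,y)-a_p(t,x)\big)\,\mu(dy)\mu(dx)\mu(dt).$$
For fixed $t$, the integrand vanishes unless $r_q(x)>0$ and $|x-z|\le r_q(x)$ for one of the two endpoints $z=t\pm r_p(t)$. For each endpoint, such $x\ne z$ have mass at most $2q$ by Lemma A.1. The point $x=z$ has mass less than $q$ if $r_q(z)>0$. Therefore
$$|\langle H_p-1,H_q-1\rangle|\le6q/p,\qquad\text{and so}\qquad\|H_\pi-1\|_2^2\le12V(\pi).$$
Summing over dyadic ranges of $q/p$ gives $V(\pi)\le C\sup_p\pi([p,2p])$, so (C2) suffices.

*Part (c).* Let $\mu\in\mathcal P_d$. Fix $N\ge2$ and $\varepsilon=N^{-4}$. At an atom $t$ we have $r_p(t)=0$ for small $p$. At almost every other $t$ there is $\alpha>0$ with $p\le\mu(B(t,r_p(t)))\le r_p(t)^\alpha$ for small $p$. So there are $\beta$ and $p_0$ such that
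$$\mu\{r_p\notin\{0\}\cup[p^\beta,1]\}\le\varepsilon/2\qquad\text{for all }p\le p_0 .$$
By Lemma A.5 there is then $K\ge1$ with
$$\mu\{r_q>\varepsilon r_p\}\le\varepsilon\qquad\text{whenever }q\le1\text{ and }Kq\,\ell(q)\le p\le p_0. \tag{12}$$
The interval $[q,Kq\ell(q)]$ is covered by $[q,q\ell(q)]$ and $\lceil\log_2K\rceil$ intervals of the form $[s,2s]$. By (C3), its $\pi_n$-mass is less than $1/N$ for large $n$, uniformly in $q$.

For $u\in(0,1)$ let $p_i(u)$ be the $(N-i+u)/N$-quantile of $\pi_n$. Then
$$\pi_n=\int_0^1\frac1N\sum_{i=1}^N\delta_{p_i(u)}\,du,\qquad \pi_n([p_{i+1}(u),p_i(u)])\ge\frac1N .$$
The second relation forces $p_i>Kp_{i+1}\ell(p_{i+1})$, so (12) gives (6) for every $u$. Proposition A.4 and Minkowski's inequality yield $\limsup_n\|H_{\pi_n}-1\|_2\le CN^{-1/2}$. Since $C$ depends only on $d$, we may let $N\to\infty$.

*Proof of Theorem 3.2.* Mark by $\circ$ the objects built from the image $\mu^\circ$ of $\mu$ under $Q_n$. The assumptions imply (C1). The proof of Proposition A.2 applies with the same constants to the windows $a_p^\circ(Q_nt,Q_nx)$ and their empirical versions. These population windows vanish for $|x-t|>r_p(t)+4\sqrt d\,h_n$, so the last term of (5) still tends to zero. It remains to show that $H^\circ_{\pi_n}-1$ tends to zero in $L_1(\mu^\circ)$-norm.

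At lattice points $r_p^\circ$ is zero or at least $h_n$. For small $p_0$, all $p\le p_0$ and large $n$, we also have $\mu^\circ\{r_p^\circ>1\}\le\varepsilon/2$. Lemma A.5 therefore gives (12) for $\mu^\circ$, with $\ell(h_n)$ in place of $\ell(q)$ and with $K$ independent of $n$. The quantile argument of part (c) completes the proof. ∎

### A.4 Necessity of (C0), (C1) and (C2)

*Condition (C0).* Suppose $\pi_n([\varepsilon,1])\ge c>0$ along a subsequence, where $\varepsilon\le1/2$. In the matching model let $P(X=0,D=1)=P(X=0,D=0)=\varepsilon/2$, and put the remaining probability on controls at one other point. Then $\psi(0)=1$, whereas along the subsequence
$$\psi_n(0)=\int\frac{\Psi_n\{0\}}{\max(p,\tilde\Psi_n\{0\})}\,\pi_n(dp)\le1-\frac c2+o(1)\quad\text{almost surely}.$$

*Condition (C1).* Suppose $\pi_n([1/n,K/n])\ge c>0$ along a subsequence, with $K$ an integer. Let $X$ be uniform on $[0,1]^d$, and let $D$ be independent of $X$ with odds $\psi\equiv c/(2K)$. Let $A$ be the set of controls that are among the $K$ nearest controls of some treated unit. For large $n$ in the subsequence,
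$$\tilde\Psi_n(A)\le K\Psi_n(\mathbb R^d),\qquad\int_A\psi_n\,d\tilde\Psi_n\ge c\,\Psi_n(\mathbb R^d).$$
Thus $L_n\ge\frac c2\Psi_n(\mathbb R^d)$, and this bound has a positive limit.

Both examples have $\mu\in\mathcal R_d$. So (C0) and (C1) are necessary for each of our classes, and we assume them from now on.

*The lower bound in Theorem 3.3.* Take the measure of Remark 2 with independent fair signs $\epsilon_v$, indexed by the parent intervals $v$. It has no atoms, so almost everywhere
$$H_\pi(x)=\int w(\rho(t,x))\,\mu(dt),\qquad\rho(t,x):=\mu(B(t,|x-t|)).$$
Parametrize points by the mass to their left. In these coordinates $\rho(t,x)$ depends on the signs only when $t$ lies in the middle child and $x$ in an end child of the same parent $v$. In that case let $m$ be the mass of a child, and $u$ the mass between $x$ and the inner end of its child. Then $\rho(t,x)$ is $m+u$ or $2m+u$, according to $\epsilon_v$.

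Hence $H_\pi=g+\sum_v\epsilon_vg_v$ with deterministic functions $g$ and $g_v$. On the two end children of $v$,
$$|g_v|=\tfrac m2\big(w(m+u)-w(2m+u)\big).$$
The sum is finite because $w$ is constant near zero. By the Cauchy–Schwarz inequality,
$$\|g_v\|_2^2\ge\frac m2\Big(\int_0^m\big(w(m+u)-w(2m+u)\big)du\Big)^2=\frac m2\Big(\int\frac{(m-|p-2m|)^+}{p}\,\pi(dp)\Big)^2\ge\frac m{50}\,\pi(I_m)^2 .$$
At least $1/(18m)$ parents have children of mass $m$. Orthogonality of the signs gives
$$E\|H_\pi-1\|_2^2\ge\frac1{900}\sum_m\pi(I_m)^2\ge c\,V(\pi). \tag{13}$$
For the last step, list the masses as $m_1>m_2>\cdots$ and note that $m_{i+1}\le2m_i/3$. Since the $I_m$ cover $(0,1/4]$,
$$V(\pi)\le C\sum_{i,j}(2/3)^{|i-j|}\pi(I_{m_i})\pi(I_{m_j})\le C\sum_m\pi(I_m)^2 .$$
This proves Theorem 3.3. ∎

*Condition (C2).* Suppose $L_n\to0$ in probability in the randomized model for every choice of signs. By Proposition A.2, $\|H_{\pi_n}-1\|_1\to0$ for every choice. We may condition $\pi_n$ on $p\le1/4$. Since $H_{\pi_n}\le\gamma$, dominated convergence and (13) give $V(\pi_n)\to0$. As $V(\pi)\ge\frac14\pi([p,2p])^2$ for every $p$, (C2) follows. Parts (a) and (b) of Theorem 3.1 are now proved.

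### A.5 Persistence of the bias in the plane

*Construction.* We work in $\mathbb C\subset\mathbb R^d$, starting from the unit disc with mass $1/2$. Put $\lambda:=1/100$, and let $\theta_1,\theta_2,\dots$ run periodically through $-\pi/3,0,\pi/3$.

A stage has two parameters, a positive integer $b$ and a positive multiple $\Lambda$ of $3$. Every existing disc, of mass $m$ say, is rescaled to the unit disc and replaced by the discs $O_{k,l}$ with
$$\text{center }\ \frac{k+\lambda^le^{i\theta_l}}{2b},\qquad\text{radius }\ \frac{\lambda^{\Lambda+2}}{2b},\qquad 1\le k\le b,\quad1\le l\le\Lambda .$$
Each receives the mass $u:=m/(b\Lambda)$. The discs with the same $k$ form a *block*. A disc is *central* if $\theta_l=0$. Infinitely many stages define a compactly supported measure $\mu$.

We claim that each stage, whatever the later ones are, enforces for every $\pi$
$$\|H_\pi-1\|_1\ge\frac1{72}\,\pi([6u,\Lambda u/6])-\frac3\Lambda-\pi((m,1]). \tag{14}$$

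*Order of the neighbors.* Move the origin to $k/(2b)$ and let $y\in O_{k,l}$. Let $t$ lie in $O_{k,j}$ with $j<l$, or in another block of the same parent. Then $|t|\ge90|y|$ and
$$|t-y|^2-|t|^2=-2|t||y|\Big(\cos\angle(t,y)-\frac{|y|}{2|t|}\Big).$$
In the first case the bracket is within $0.02$ of $\cos(\theta_j-\theta_l)\in\{1,\frac12,-\frac12\}$. In the second it is within $0.02$ of $\pm\cos\theta_l$, with a sign that does not depend on $l$. The factor $|y|$ shrinks by about $\lambda$ from each $l$ to the next. Together with the triangle inequality for $l\le j$, this determines how a growing ball about $t$ takes up the discs.

1. From $t\in O_{k,j}$ it takes the discs of block $k$ one at a time. First comes $O_{k,j}$, followed by those $l>j$ with $|\theta_l-\theta_j|\le\pi/3$ in increasing order; call this the *first phase*. Next come the other $l>j$, none of which is central. Then come $l=j-1,\dots,1$.
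2. Other blocks are reached afterwards. Each is taken disc by disc, in the order $1,\dots,\Lambda$ or its reverse. At most two blocks are partly covered at any time.

By induction over the stages, the parent disc is exhausted before any point of the support outside it is reached.

*Counting central discs.* Let $A$ be the union of the central discs of this stage, so that $\mu(A)=1/6$. For $p=su\le m$ define the excess
$$e(t):=\frac1u\int_Aa_p(t,x)\,\mu(dx)-\frac s3,\qquad\text{so that}\qquad\int_A(H_p-1)\,d\mu=\frac1s\int e\,d\mu .$$
For $s\le1$ every window stays in its own disc, and the integral is zero. Let $s\ge1$.

A run of consecutive discs, with one end disc possibly incomplete, has excess at least $-2/3$. A complete block has excess zero. During the first phase, a window from a central disc is a run starting at that disc, and it contains at least $\max(1,s/3)$ central discs, counted by mass. A window from a noncentral disc alternates between noncentral and central discs during this phase, and it contains at least $(s-1)/2$ central discs. After the first phase the excess decreases to that of the run $j,\dots,\Lambda$. From then on the window consists of complete blocks and at most two runs. Thus $e\ge-2$ in all cases.

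Divide each block into consecutive triples. If a triple is followed by at least $s/2$ further triples, all its windows are still in the first phase. For any three points, one from each of its discs, the excesses then add up to at least
$$\max(1,s/3)+(s-1)-s=(s/3-1)^+ .$$
The other triples number at most $\lceil s/2\rceil\le s$ per block, so they form a fraction $\phi\le3s/\Lambda$. Consequently
$$\int_A(H_p-1)\,d\mu\ge\frac12\Big((1-\phi)\frac{(s/3-1)^+}{3s}-\frac{2\phi}s\Big).$$
This is always at least $-3/\Lambda$, and for $6\le s\le\Lambda/6$ it is at least $1/72-3/\Lambda$. For $p>m$ the left side is at least $-1$. Integration with respect to $\pi$ proves (14).

*Choice of the stages.* Suppose that along a subsequence there are $0<\alpha_n\le\beta_n\to0$ with $\pi_n([\alpha_n,\beta_n])\ge c>0$. Given the earlier stages, pick a new large $n$ from the subsequence. Let $\Lambda$ be the least multiple of $3$ above $900\beta_n/(c\alpha_n)$, and put $b:=\lceil6m/(\Lambda\alpha_n)\rceil$.

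Since $\Lambda\alpha_n\to0$, for large $n$ we have $\alpha_n/12\le u\le\alpha_n/6$. Hence $[\alpha_n,\beta_n]\subset[6u,\Lambda u/6]$. By (C0) we may also require $\pi_n((m,1])\le c/300$. Then (14) gives
$$\|H_{\pi_n}-1\|_1\ge c/150\qquad\text{for infinitely many }n .$$
By Proposition A.2, $L_n$ does not tend to zero in probability in the randomized model for $\mu$.

*Part (d).* Take $\alpha_n=1/n$ and let $\beta_n$ be a median of $\pi_n$. By (C0), $\beta_n\to0$, so the construction applies with $c=1/2$.

*Necessity in part (c).* If (C3) fails, we can take $\beta_n=\alpha_n\ell(\alpha_n)$, where $\alpha_n\to0$ by (C0). It remains to ensure that $\mu\in\mathcal P_d$.

Now $\Lambda\le C\ell(\alpha_n)$, with $C$ depending only on $c$. At each stage we take $n$ so large that also $b\ge\max(2,\alpha_n^{-1/2})$. Then there is $\nu\ge1$, depending only on $c$, such that each stage multiplies radii by $\lambda^{\Lambda+2}/(2b)\ge b^{-\nu}$. It multiplies masses by at most $1/b$. Hence every disc of the construction with radius $R$ has mass at most $R^{1/\nu}$.

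Let $x$ be in the support and $0<r\le1$. Write $r=\tau R$, where $R$ is the radius of the smallest disc of the construction that contains $x$ and has $R\ge r$. Then $b^{-\nu}\le\tau\le1$, with $b$ the parameter of the next stage. The ball $B(x,r)$ meets no other disc of radius $R$, and it meets at most $4b\tau+2$ blocks. Therefore
$$\mu(B(x,r))\le R^{1/\nu}(4\tau+2/b)\le6\,r^{1/\nu}.$$
Thus $\mu\in\mathcal P_d$, which completes the proof of Theorem 3.1. ∎

## References

Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* **74** 235–267.

Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, Oxford.

Breiman, L., Meisel, W., and Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

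Burkholder, D. (1973). Distribution function inequalities for martingales. *Annals of Probability* **1** 19–42.

Devroye, L. (1985). A note on the $L_1$ consistency of variable kernel estimates. *Annals of Statistics* **13** 1041–1049.

Devroye, L., Györfi, L., and Krzyżak, A. (1998). The Hilbert kernel regression estimate. *Journal of Multivariate Analysis* **65** 209–227.

Gefeller, O. and Dette, H. (1992). Nearest neighbour kernel estimation of the hazard function from censored data. *Journal of Statistical Computation and Simulation* **43** 93–101.

Györfi, L., Pestov, V., Walk, H., and Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* **91** 2187–2217.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

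Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* **33** 1065–1076.

Radovanović, M., Nanopoulos, A., and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* **11** 2487–2531.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* **27** 832–837.

Schäfer, H. (1986). Local convergence of empirical measures in the random censorship situation with application to density and rate estimators. *Annals of Statistics* **14** 1240–1245.

Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics* **5** 595–620.

Weißbach, R. (2004). A general kernel functional estimator with generalized bandwidth – strong consistency and applications. Preprint, Fakultät Statistik, Universität Dortmund.
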